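# From Branching Points to Universal Circuits: Sharp Bounds on the Functional Repertoire of Linearized Firing-Rate Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A stimulus can reshape the correlations of a neural network without altering any synapse. Fasoli, Cattani and Panzeri described this effect in small firing-rate circuits, by linearizing the dynamics around a stable equilibrium. We determine how far it can go in the same linear-noise regime, when each of the $N$ neurons receives its own constant stimulus. At any fixed resolution, a network displays at most $N^{(1+o(1))N}$ distinguishable correlation matrices. An explicit circuit with two homogeneous populations attains this bound by operating extremely close to a branching point. If correlations are instead compared exactly with a threshold, the largest number of resulting graphs is $N^{(2+o(1))N}$. The smallest network that displays every such graph on $n$ recorded neurons has $(1+o(1))\,n^2/(4\log_2 n)$ neurons. The limits hold for arbitrary connectivity, while the networks attaining them obey Dale's law, have no self-connections and receive independent noise. These networks need finely tuned stimuli and, for exact thresholds, finely tuned weights.

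## Author Summary

The same neurons can fluctuate together under one stimulus and independently under another. A single wiring diagram therefore supports a repertoire of functional connectivities. We calculate the largest possible growth rate of this repertoire for rate neurons with weak noise. For measurements of fixed accuracy, a uniform inhibitory population driven by two excitatory neurons is already optimal to leading order, because stimuli can split it into synchronous assemblies in every possible way. More elaborate wiring can double the number of bits written into a thresholded correlation graph, but the extra bits can be read only with an accuracy that improves as the network grows.

## 1 Introduction

Functional connectivity describes the statistical dependencies between neurons, and is often summarized by a graph that joins the pairs whose correlation exceeds a threshold. Anatomy constrains this graph but does not determine it. Correlations depend on the operating point of the network [1, 2], and one structural circuit can route information in several ways [3].

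Fasoli, Cattani and Panzeri [4] made this dependence explicit for finite firing-rate networks. With independent noise, they found that strong stimuli decorrelate the neurons, that stimuli near saddle-node or Andronov-Hopf bifurcations produce strong correlations, and that inhibitory neurons become anti-correlated near a branching point. They concluded that stimuli have a large influence on functional connectivity at fixed anatomy. Their analysis exhibits a few regimes, and leaves open how many a circuit can have.

Later work has approached the question as a design problem. Ordorica Arango and Franci [5] sought linear networks with prescribed correlations, choosing new connections for each target. The closest construction with fixed connections is that of Duong et al. [6], where $n(n+1)/2$ gain-modulated interneurons transform the covariance of $n$ inputs into a given target. Neither work counts the patterns available to a network of given size.

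General counting theorems give upper bounds. The covariances are rational functions of degree $O(N^2)$ in the $N$ neuronal gains, so Warren's theorem [7] allows at most $N^{(3+o(1))N}$ graphs. Basu and Parida [8] bound sign patterns on varieties independently of the ambient dimension, but their general bound contains a high power of the degree. At a fixed resolution $\varepsilon\le0.1$, Alon and Klartag [9] showed that describing an arbitrary Gram matrix of $N$ vectors in the unit ball takes $\Theta(\varepsilon^{-2}N\log N)$ bits.

In this article we find the sharp answers for the linearized model of [4] with neuron-specific stimuli. The exponent for graphs is $2$. At fixed resolution the number of bits is $(1+o(1))N\log_2N$, with no factor $\varepsilon^{-2}$. We also determine, including the leading constant, the size of the smallest circuit that displays all graphs. To our knowledge these three asymptotics are new. All our constructions use the feature responsible for the branching points of [4]: in a fully connected population without self-connections, the missing diagonal lets the stimulus control the decay rate of each neuron.

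Sec. 2 defines the model and the quantities that we count. Sec. 3 analyzes the two-population circuit and then states the general results. Sec. 4 discusses their scope. The proofs for arbitrary networks are in the Supplementary Materials.

## 2 Materials and Methods

Throughout, $\log$ denotes the logarithm in base 2 and $c$ denotes an absolute constant, which may change between formulas.

### 2.1 The Firing-Rate Network Model

We use Eq. (1) of [4], with its normalization factors absorbed into the weights:

$$dV_i=\Big[-\frac{V_i}{\tau_i}+\sum_{j=1}^N W_{ij}\,\mathscr A_j(V_j)+I_i\Big]dt+\sigma_i\,d\mathscr B_i,\qquad i=1,\dots,N.\tag{1}$$

A *circuit* consists of the weights $W$, the time constants $\tau_i>0$, the continuously differentiable activation functions $\mathscr A_j$, and the noise covariance $Q$, with $Q_{ii}=\sigma_i^2>0$. These are fixed, and only the constant stimulus $I\in\mathbb R^N$ varies. In [4] the stimulus is uniform within each population, whereas here it may differ between neurons.

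At an equilibrium $\mu$ of the noiseless equations, the *gains* are $g_j=\mathscr A_j'(\mu_j)$ and the Jacobian matrix is

$$\mathcal J(g)=-\operatorname{diag}(1/\tau_i)+W\operatorname{diag}(g).$$

The equilibrium is *stable* if all eigenvalues of $\mathcal J$ have negative real part. The stationary covariance $\Sigma$ of the linearized dynamics is then the unique solution of

$$\mathcal J(g)\,\Sigma+\Sigma\,\mathcal J(g)^T+Q=0.\tag{2}$$

Equivalently,

$$\Sigma=\frac1{2\pi}\int_{\mathbb R}G(\omega)\,d\omega,\qquad G(\omega)=\operatorname{Re}\big[H(\omega)QH(\omega)^*\big],\qquad H(\omega)=(\mathrm i\omega-\mathcal J)^{-1}.\tag{3}$$

As in [4], functional connectivity refers to this linearization. We say that the circuit *displays* the correlation matrix $C_{ab}=\Sigma_{ab}/\sqrt{\Sigma_{aa}\Sigma_{bb}}$ if this matrix occurs at a stable equilibrium for some stimulus. Rescaling $Q$ leaves $C$ unchanged, so the noise in our examples can be made as weak as desired.

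We call a circuit *standard* if:

- there are no self-connections;
- each column of $W$ is nonnegative or nonpositive (Dale's law);
- $Q$ is diagonal;
- every neuron has the algebraic activation function of [4], normalized as $\mathscr A(V)=1+V/\sqrt{1+V^2}$.

In a standard circuit every $g\in(0,1]^N$ occurs at an equilibrium. Indeed, we can choose $\mu$ with these gains and set $I_i=\mu_i/\tau_i-\sum_jW_{ij}\mathscr A(\mu_j)$. We therefore specify stimuli through their gains.

### 2.2 Measures of the Functional Repertoire

Two correlation matrices are *$\varepsilon$-distinguishable* if they differ by more than $\varepsilon$ in some entry. We also fix a threshold $\theta\in[0,1)$. Given $n$ labeled *recorded* neurons, the *functional graph* joins $a$ and $b$ when $C_{ab}>\theta$. We study three quantities:

- $P_\varepsilon(N)$, the largest number of pairwise $\varepsilon$-distinguishable correlation matrices displayed by one circuit of $N$ neurons;
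- $F(N,n)$, the largest number of functional graphs displayed on $n$ recorded neurons by one circuit of $N\ge n$ neurons;
- $U(n)$, the least size of a *universal* circuit, namely one that displays all $2^{\binom n2}$ graphs on its recorded neurons.

We prove the limitations for all circuits and give the constructions with standard circuits. Hence the results hold whichever class is used in these definitions. No constant depends on $\theta$.

## 3 Results

We first consider two homogeneous populations, the main example of [4], and then compare them with arbitrary networks.

### 3.1 Assemblies Near a Branching Point

Fix $N\ge4$ and $0<\delta<1$. Consider the standard circuit with two excitatory neurons, $M=N-2$ inhibitory neurons, unit time constants and $Q=\mathrm{Id}$. The weights between distinct neurons depend only on their populations:

$$W_{EE}=2,\qquad W_{II}=-2,\qquad W_{IE}=8N/\sqrt\delta,\qquad W_{EI}=0.\tag{4}$$

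**Proposition 1.** *For every partition of the inhibitory neurons, the circuit (4) displays a correlation matrix with $C_{ij}>1-\delta$ within each class and $|C_{ij}|<\delta$ between different classes.*

*Proof.* Let $r=(\delta/(8N^2))^2$. Put $x_j=r^k$ if neuron $j$ is in the $k$th class, for $k=1,2,\dots$, and let $x_0=\min_jx_j$. Give inhibitory neuron $j$ the gain $(1-x_j)/2$, and give both excitatory neurons the gain $g_E=(1-x_0)/2$. Note that $-x_j$ has the form of the eigenvalue $\lambda_I$ that vanishes at the branching points of [4].

The excitatory block has eigenvalues $-x_0$ and $x_0-2$. The sum $Y$ of the two excitatory fluctuations decays at rate $x_0$ and receives white noise of amplitude $\sqrt2$. The inhibitory fluctuations satisfy

$$\dot z_j=-x_jz_j-\sum_{i=1}^M(1-x_i)z_i+W_{IE}\,g_E\,Y+\dot{\mathscr B}_j .$$

Let $X=\operatorname{diag}(x_1,\dots,x_M)$ and $b_j=\sqrt{1-x_j}$. In the coordinates $b_jz_j$, the inhibitory block is the negative definite matrix $-(X+bb^T)$. The equilibrium is therefore stable.

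Split the covariance of $z$ as $\Sigma^E+\Sigma^I$, according to the population in which the noise enters. In the coordinates $b_jz_j$ the inhibitory noise has covariance at most $\mathrm{Id}$. Its contribution is thus at most $\frac12(X+bb^T)^{-1}\preceq\frac12X^{-1}$. Since $b_j^2\ge1/2$, we get $\Sigma^I_{jj}\le1/x_j$.

The transfer function from the normalized excitatory noise to $z_j$ is $\beta/[(s+x_j)T(s)]$, where $\beta^2=2W_{IE}^2g_E^2\ge8N^2/\delta$ and

$$T(s)=(s+x_0)\Big(1+\sum_{i=1}^M\frac{1-x_i}{s+x_i}\Big)=s+1+\sum_{i\ne i_0}(1-x_i)\frac{s+x_0}{s+x_i}.$$

Here $i_0$ is an inhibitory neuron with $x_{i_0}=x_0$. For $s=\mathrm i\omega$ with $\omega\ge0$, each term of the last sum lies in the closed first quadrant and has modulus at most one. Hence $|1+\mathrm i\omega|\le|T(\mathrm i\omega)|\le M|1+\mathrm i\omega|$, and the same holds for $\omega<0$ by conjugation. Now

$$\Sigma^E_{ij}=\frac{\beta^2}{2\pi}\int_{\mathbb R}\frac{\omega^2+x_ix_j}{(\omega^2+x_i^2)(\omega^2+x_j^2)}\,\frac{d\omega}{|T(\mathrm i\omega)|^2},$$

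and therefore

$$0\le\Sigma^E_{ij}\le\frac{\beta^2}{x_i+x_j},\qquad \Sigma^E_{jj}\ge\frac{\beta^2}{2M^2x_j(1+x_j)}\ge\frac{\beta^2}{4M^2x_j}.$$

In particular $\Sigma^I_{jj}\le\zeta\,\Sigma^E_{jj}$, where $\zeta=4M^2/\beta^2<\delta/2$.

If $x_i=x_j$, the two responses to the excitatory noise coincide, so $C_{ij}\ge(1-\zeta)/(1+\zeta)>1-\delta$. Otherwise

$$|C_{ij}|\le4M^2\frac{\sqrt{x_ix_j}}{x_i+x_j}+\zeta\le4M^2\sqrt r+\zeta<\delta.\qquad\blacksquare$$

There are finitely many partitions and the inequalities are strict. The proposition therefore persists for small $W_{EI}<0$, which makes the network fully connected as in [4].

### 3.2 The Repertoire at Finite Resolution

On the logarithmic scale, no architecture does asymptotically better than the circuit (4).

**Theorem 1.** *For $N\ge4$ and $0<\varepsilon<1$,*

$$\operatorname{Bell}(N-2)\le P_\varepsilon(N)\le\big(c\,N\,\varepsilon^{-10}\log^5N\big)^N,\tag{5}$$

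*where $\operatorname{Bell}(M)$ is the number of partitions of $M$ objects. In particular, for fixed $\varepsilon$,*

$$\log P_\varepsilon(N)=N\log N+O_\varepsilon(N\log\log N).$$

The lower bound is Proposition 1 with $\delta=(1-\varepsilon)/2$. The asymptotic formula follows from (5) and the inequality $\operatorname{Bell}(M)\ge k^{M-k}$, with $k=\lceil M/\log M\rceil$. The upper bound is proved in Sec. S3.

One consequence is that accurate control of correlations requires unrecorded neurons.

**Corollary 1.** *Fix an integer $k\ge1$ and $0<\varepsilon<1/(2\sqrt k)$. If a circuit can approximate every correlation matrix on $n$ recorded neurons within $\varepsilon$ in each entry, then it has at least $(k-o(1))n$ neurons.*

*Proof.* We use point sets of the kind introduced in [10]. Take $q=\lceil n/\log n\rceil$ orthonormal vectors, followed by $n-q$ normalized sums of $k$ of them. This gives $\binom qk^{n-q}=2^{(k-o(1))n\log n}$ Gram matrices, any two of which differ by at least $1/\sqrt k$ in some entry. Their approximations differ by at least $1/\sqrt k-2\varepsilon>0$. Theorem 1 then gives $N\log N\ge(k-o(1))\,n\log n$. $\blacksquare$

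### 3.3 Exact Thresholds and Universal Circuits

When correlations are compared exactly with the threshold, the exponent doubles.

**Theorem 2.** *For $N\ge n\ge2$ we have $F(N,n)\le(32n)^{2N}$. Moreover, as $n\to\infty$, uniformly in $N\ge n$,*

$$\log F(N,n)=\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\min\Big\{\binom n2,\;2N\log n\Big\}.\tag{6}$$

*In particular, $F(N,N)=N^{(2+o(1))N}$.*

Thus the stimulus of one neuron is worth about $2\log n$ bits, which is the information needed to name one recorded pair. This rate can be sustained until no graph is missing.

**Theorem 3.** *As $n\to\infty$,*

$$U(n)=\Big(1+O\Big(\frac{\log\log n}{\log n}\Big)\Big)\frac{n^2}{4\log n}.\tag{7}$$

The upper bound on $F$ and the lower bound on $U$ come from keeping Eq. (2) as a bilinear constraint instead of solving it (Secs. S1 and S2).

The matching circuits contain a large homogeneous population, whose mean feedback is canceled by one fast inhibitory neuron (Sec. S4). The stimulus selects the decay rate of each neuron in this population. That rate determines where the neuron writes in the covariance matrix and what it writes there (Secs. S5 and S6).

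## 4 Discussion

We have quantified the conclusion of [4] that stimuli reshape functional connectivity. In the linear-noise regime, the best circuit of $N$ neurons expresses about $N\log N$ bits in its correlations at fixed resolution, and about $2N\log N$ bits in its exact functional graph.

### 4.1 The Role of Branching Points

In [4], the branching point produces uniform anti-correlation within an inhibitory population. Proposition 1 shows that the same mechanism is much more flexible when the stimuli are heterogeneous and the population receives a slow common drive. Each neuron then slows down by its own amount. Neurons with equal time scales synchronize, and neurons with widely separated time scales decorrelate. Assemblies can therefore form without any clustered wiring.

### 4.2 The Cost of Reaching the Limits

Our constructions establish mathematical optimality and are not proposed as models of cortex. In Proposition 1 the slowest time scale can be as long as $2^{\Theta(N\log N)}$ for fixed $\delta$, and the noise must be correspondingly weak for the linearization to apply. We require stable equilibria, but do not claim that they are unique.

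The circuits of Theorems 2 and 3 have finely tuned weights, and their correlations lie very close to the threshold. Small margins are unavoidable. If every recorded correlation is at least $\varepsilon$ from $\theta$, then different graphs have $\varepsilon$-distinguishable matrices. By Eq. (5), at most $N^{(1+o(1))N}$ graphs can have a margin $\varepsilon=N^{-o(1)}$.

### 4.3 Future Directions

It remains open how the exponent depends on a margin of size $N^{-a}$, and whether Theorem 1 can be attained with polynomially bounded time scales. We also do not know whether $O_\varepsilon(n)$ neurons suffice to approximate all correlation matrices on $n$ neurons. Our upper bounds use Eq. (2) and do not cover finite noise in the nonlinear model.

# Supplementary Materials

## Structure of the Supplementary Materials

Sec. S1 proves a counting lemma, which we apply to graphs in Sec. S2 and to distinguishable matrices in Sec. S3. Sec. S4 realizes a family of polynomial matrices by standard circuits. Sec. S5 uses it to complete Theorem 3, and Sec. S6 completes Theorem 2.

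## S1 Sign Patterns Under Bilinear Constraints

We follow the classical critical-point method, using two published facts.

**(a)** If $Z$ is a smooth submanifold of a Euclidean space, then for almost every $z^0$ the function $|z-z^0|^2$ has only nondegenerate critical points on $Z$ [11, Theorem 6.6].

**(b)** Consider a square polynomial system in two groups of $p$ and $p'$ unknowns. Suppose its $i$th equation has degrees at most $a_i$ and $b_i$ in the two groups. Then its number of nonsingular solutions is at most the coefficient of $X^pY^{p'}$ in $\prod_i(a_iX+b_iY)$. This is the multihomogeneous Bézout bound [12].

**Lemma 1.** *Let $E_1,\dots,E_D$ be polynomials in $(x,y)\in\mathbb R^p\times\mathbb R^q$, each of degree at most one in $x$ and at most one in $y$. Let $\mathcal M$ be a relatively open subset of their common zero set. Suppose that $\mathcal M$ is closed in $\mathbb R^{p+q}$, that the gradients of the $E_i$ are independent on $\mathcal M$, and that $d=p+q-D\ge1$.*

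*Let $T_1,\dots,T_m$, with $m\ge d$, be polynomials in $y$, called tests. Suppose that each is affine, or is quadratic and involves at most three coordinates. Associate to each point of $\mathcal M$ its connected component and its pattern $\{i:T_i>0\}$. The number of resulting pairs is at most*

$$2^p\binom{D+p+q}{p}\Big(\frac{32\,e\,m}{d}\Big)^d.\tag{S1}$$

*Proof.* Take any finite collection of pairs, with one witness point for each. For sufficiently small $\eta_i>0$, each witness has $T_i>\eta_i$ on its pattern and $T_i<\eta_i$ elsewhere. By Sard's theorem we can choose $\eta$ so that, for every $S\subseteq\{1,\dots,m\}$, the vector $(\eta_i)_{i\in S}$ is a regular value of $(T_i)_{i\in S}$ on $\mathcal M$. Then

$$Z_S=\{z\in\mathcal M:T_i=\eta_i\text{ for all }i\in S\}$$

is a manifold of dimension $d-|S|$ or is empty, and it is empty when $|S|>d$. By (a), choose $z^0$ so that $\varphi(z)=\frac12|z-z^0|^2$ has only nondegenerate critical points on every $Z_S$.

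Consider a pair with component $\mathcal C$ and pattern $A$. The set

$$\{z\in\mathcal C:\ T_i\ge\eta_i\text{ for }i\in A,\ \ T_i\le\eta_i\text{ for }i\notin A\}$$

is nonempty and closed, so $\varphi$ attains its minimum there at some $z^*$. Let $S$ index the inequalities that are equalities at $z^*$. Then $z^*$ is a local minimum of $\varphi$ on $Z_S$. Moreover, $z^*$ and $A\cap S$ determine $(\mathcal C,A)$. Each critical point on $Z_S$ therefore accounts for at most $2^k$ pairs, where $k=|S|$.

These critical points give solutions of the Lagrange system

$$E=0,\qquad T_i=\eta_i\ \ (i\in S),\qquad z-z^0+\sum_{i=1}^D\lambda_i\nabla E_i+\sum_{i\in S}\nu_i\nabla T_i=0.$$

The solutions are nonsingular, because the constraint gradients are independent and the critical points are nondegenerate.

Group the unknowns as $x$ and $(y,\lambda,\nu)$. At most $D+p+q$ equations involve $x$, each with degree one. All equations have degree at most one in the second group, except for the following, which have degree at most two:

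- the $k$ equations $T_i=\eta_i$;
- the $p$ derivatives with respect to $x$;
- at most $3k$ derivatives with respect to coordinates of $y$ that occur in a quadratic test indexed by $S$.

By (b), there are at most $2^{p+4k}\binom{D+p+q}{p}$ critical points on $Z_S$. We multiply by $2^k$ and sum over $S$. The inequality $\sum_{k\le d}\binom mk\le(em/d)^d$ then gives Eq. (S1). $\blacksquare$

## S2 Upper Bound for Functional Graphs

We may assume that $Q$ is positive definite. To see this, select one equilibrium for each displayed graph. Raise $\theta$ slightly, so that these graphs are unchanged and no selected correlation equals $\theta$. Adding a small multiple of $\mathrm{Id}$ to $Q$ now preserves all the graphs.

Let $\mathcal M_0$ be the set of solutions $(g,\Sigma)$ of Eq. (2) with $g\in\mathbb R^N$, $\Sigma$ symmetric and $\mathcal J(g)$ stable. It is relatively open in the set of all solutions.

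It is also closed, because on that set stability is equivalent to $\Sigma\succeq0$. One implication follows from Eq. (3). For the other, a left eigenvector with $v^*\mathcal J=\lambda v^*$ satisfies

$$2\operatorname{Re}(\lambda)\,v^*\Sigma v=-v^*Qv<0.$$

Finally, the map $\Sigma\mapsto\mathcal J\Sigma+\Sigma\mathcal J^T$ is invertible for stable $\mathcal J$, so the gradients of the equations are independent.

The functional graph is determined by the pattern of the $m=n(n-1)$ tests

$$\Sigma_{ab},\qquad\Sigma_{ab}^2-\theta^2\Sigma_{aa}\Sigma_{bb},$$

where $a<b$ are recorded neurons. If $m<N$, there are fewer than $2^N$ graphs. Otherwise Lemma 1 applies with $x=g$, $y=\Sigma$, $p=d=N$ and $q=D=N(N+1)/2$. It gives

$$F(N,n)\le2^N\binom{N^2+2N}{N}\Big(\frac{32em}{N}\Big)^N\le\Big(64e^2m\,\frac{N+2}{N}\Big)^N\le(32n)^{2N}.$$

Together with $F(N,n)\le2^{\binom n2}$, this proves the upper bounds in Theorem 2. It also gives

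$$U(n)\ge\frac{n(n-1)}{4\log(32n)},$$

which is the lower bound in Theorem 3.

## S3 Upper Bound at Finite Resolution

Suppose that one circuit displays $P$ pairwise $\varepsilon$-distinguishable matrices, and fix a gain vector for each. By continuity we may again assume $Q\succ0$.

We will describe each matrix by only $O(\varepsilon^{-2}N\log N)$ signs. This requires $N$ auxiliary frequencies, whose cost in the count is recovered from their $N!$ orderings.

### S3.1 Reduction to $N$ Frequencies

Fix one of the gain vectors. By Cramer's rule, $|\det(\mathrm i\omega-\mathcal J)|^2G(\omega)$ is an even matrix polynomial in $\omega$ of degree at most $2N-2$. The matrices $G(\omega)$ therefore span a real vector space of dimension at most $N$.

Approximate Eq. (3) by a finite Riemann sum. By Carathéodory's theorem for cones, this sum can be rewritten as

$$\widetilde\Sigma=\sum_{k=1}^Nw_k^2\,G(\omega_k)$$

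with distinct real $\omega_k$, allowing zero weights. We take the approximations close enough that the $P$ correlation matrices $\widetilde C$ of the matrices $\widetilde\Sigma$ remain pairwise $\varepsilon$-distinguishable.

Permuting the pairs $(\omega_k,w_k)$ leaves $\widetilde\Sigma$ unchanged. We thus obtain $P\cdot N!$ triples $(g,\omega,w)$, which we call *configurations*.

### S3.2 Reduction to Signs

We use the random-hyperplane sketch of [13]. Let $\kappa=\lceil2\pi^2\varepsilon^{-2}\ln(2N^2)\rceil$. For $k\le N$ and $l\le\kappa$, take independent vectors $\xi_{kl}\in\mathbb C^N$, whose real and imaginary parts are independent with law $\mathcal N(0,Q)$. For a configuration, define $v_{kl}$ and $X_l$ by

$$(\mathrm i\omega_k-\mathcal J(g))\,v_{kl}=w_k\,\xi_{kl},\qquad X_l=\sum_{k=1}^N\operatorname{Re}v_{kl}.\tag{S2}$$

The vectors $X_1,\dots,X_\kappa$ are independent with law $\mathcal N(0,\widetilde\Sigma)$.

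Let $\phi_{ab}$ be the fraction of indices $l$ for which exactly one of $X_{l,a}$ and $X_{l,b}$ is positive. Its expectation is $\arccos(\widetilde C_{ab})/\pi$. By Hoeffding's inequality and a union bound,

$$|\cos(\pi\phi_{ab})-\widetilde C_{ab}|\le\varepsilon/2\quad\text{for all }a,b,\tag{S3}$$

except with probability at most $N^2e^{-\kappa\varepsilon^2/(2\pi^2)}\le1/2$.

We can therefore fix the $\xi_{kl}$ so that at least $P\cdot N!/2$ configurations satisfy Eq. (S3). Call these *good*. If two good configurations have the same set of positive entries $X_{l,a}$, their matrices $\widetilde C$ differ by at most $\varepsilon$ in every entry. They must then come from the same original matrix.

### S3.3 Counting the Orderings

Consider Eq. (2), the real and imaginary parts of the equations for $v_{kl}$ in (S2), and the additional equations

$$(\omega_k-\omega_{k'})\,r_{kk'}=1,\qquad k<k'.$$

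These are $D=(2\kappa+1)N^2$ real equations. Each has degree at most one in $x=(g,\omega)$ and at most one in $y=(\Sigma,v,r,w)$. Thus $p=2N$, $q=D+N$ and $d=3N$.

Let $\mathcal M$ consist of their solutions with $\mathcal J(g)$ stable. It is closed and relatively open, as in Sec. S2. The derivative of the equations with respect to $(\Sigma,v,r)$ is block diagonal and invertible on $\mathcal M$. Lemma 1 therefore applies to the $m=\kappa N$ affine tests $X_{l,a}$.

The frequencies never coincide on $\mathcal M$, so their order is constant on each connected component. Different permutations of one configuration consequently lie in different components. Combined with Sec. S3.2, this shows that all good configurations have different pairs of component and pattern. Hence

$$\frac{P\cdot N!}{2}\le4^N\binom{2D+3N}{2N}\Big(\frac{32e\kappa}{3}\Big)^{3N}\le4^N(3e\kappa N)^{2N}\Big(\frac{32e\kappa}{3}\Big)^{3N}.$$

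Since $N!\ge(N/e)^N$, we obtain $P\le(c\kappa^5N)^N$. This completes the proof of Theorem 1. $\blacksquare$

## S4 Circuits With Prescribed Responses

For $u,v\in\mathbb R^n$, write $u\odot v=uv^T+vu^T$. A symmetric matrix $\Delta$ *encodes* a graph if its positive off-diagonal entries are exactly the edges, and

$$\min_{a\ne b}|\Delta_{ab}|>\max_a|\Delta_{aa}|.$$

Sufficiently small perturbations of $\Delta$ encode the same graph.

**Lemma 2.** *Let $u_1,\dots,u_M:\mathbb R\to\mathbb R^n$ be polynomial maps of degree less than $L$. Let $f:\mathbb R\to\mathbb R^n$ be a polynomial map of degree less than $K$, and let $\Theta$ be a symmetric matrix. There is a standard circuit with*

$$M+2K+2(n+1)L+4n+6\tag{S4}$$

*neurons that displays every graph encoded by a matrix of the form*

$$\Delta(t)=\sum_{j=1}^Mu_j(t_j)\odot f(t_j)-\Theta,\qquad t\in\mathbb R^M.$$

*Proof.* Choose one witness $t$ for each encoded graph. There are finitely many, so all the limits below are uniform over them. Let $\pi_k(s)=(s+1)(s+2)\cdots(s+k)$.

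*The architecture.* Time constants equal one unless specified. For now, only the neurons described as noisy receive noise.

1. One excitatory *source* receives unit noise.
2. A *pool* of $M$ excitatory neurons receives weight 1 from the source. Distinct pool neurons are connected with weight 2.
3. One inhibitory neuron has time constant $\tau_0$. It receives weight $1/\tau_0$ from each pool neuron and returns weight $-2$.
4. There are $n$ recorded neurons, with no outgoing connections.
5. For each recorded neuron $a$ and each $l=1,\dots,L$, there is an excitatory and an inhibitory *relay* with time constant $1/l$. They receive nonnegative weights from the pool and project to $a$ with weights $+1$ and $-1$.
6. For each $k=1,\dots,K+L+2$, there is an excitatory and an inhibitory *filter* with time constant $1/k$. They receive weight 1 from the source and project to the recorded neurons.
7. There are $n$ excitatory *background* neurons with unit noise. Each drives, with weight 1, its own excitatory and inhibitory pair, which projects to the recorded neurons.

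The total is (S4). Every neuron outside the pool has gain one. For a witness $t$, pool neuron $j$ has gain $g_j=(1+\delta t_j)/2$, which lies in $(0,1]$ for small $\delta>0$. Put $x_j=1+2g_j=2+\delta t_j$.

*The pool.* Let $X$ be the fluctuation of the source, let $z_j$ be those of the pool, and put $\psi=\sum_jg_jz_j$. Since self-connections are absent, eliminating the inhibitory neuron gives

$$(s+x_j)z_j=X+\frac{2\tau_0s}{1+\tau_0s}\,\psi.$$

Therefore

$$z_j=\frac{X}{(s+x_j)(1-\Lambda(s))},\qquad\Lambda(s)=\frac{2\tau_0}{1+\tau_0s}\sum_j\frac{g_js}{s+x_j}.$$

On $\operatorname{Re}s\ge0$ we have $|\Lambda(s)|\le2M\tau_0$. An eigenvalue of this block in that half-plane would require $\Lambda(s)=1$. The rest of the circuit is feedforward, so the equilibrium is stable for $\tau_0<1/(2M)$.

As $\tau_0\to0$, $\Lambda$ tends to zero uniformly on the imaginary axis. The recorded covariances then converge to those computed with $z_j=X/(s+x_j)$. We work first in this limit.

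*The remaining weights.* Each excitatory and inhibitory pair implements a weight of either sign. By partial fractions, the filters can realize any strictly proper real rational function with denominator $\pi_{K+L+2}$, separately for each recorded neuron. The relays do the same with denominator $\pi_L$, separately for each recorded neuron and each pool neuron.

Let $\Omega(s)=(s+1)^2\pi_L(s)$. For any $\alpha\in(0,1]$, we can thus choose weights, independent of $t$, such that the transfer function from the source noise to neuron $a$ is $A_a+\alpha B_a$, where

$$A_a(s)=\frac{\Omega(-s)\,f_a\big((s-2)/\delta\big)}{(s+1)^2\,\pi_{K+L+2}(s)},\qquad B_a(s)=\sum_{j=1}^M\frac{g_j\,u_{j,a}\big((-s-2)/\delta\big)}{\Omega(s)\,(s+x_j)}.$$

The background contributes an independent signal with transfer matrix $Z/(s+1)^3$, where $Z$ is any real $n\times n$ matrix. Its covariance $S=\frac3{16}ZZ^T$ can be any positive semidefinite matrix.

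*The covariance.* Write $\langle A,B\rangle=\frac1{2\pi}\int_{\mathbb R}A(-\mathrm i\omega)B(\mathrm i\omega)\,d\omega$. In the product $A_b(-s)B_a(s)$ the factor $\Omega(s)$ cancels. The only possible poles in the left half-plane are then the points $-x_j$, and the residue theorem gives

$$\langle A_b,B_a\rangle=\sum_j\rho_j\,u_{j,a}(t_j)f_b(t_j),\qquad\rho_j=\frac{g_j}{(1+x_j)^2\,\pi_{K+L+2}(x_j)}.$$

As $\delta\to0$, all the $\rho_j$ tend to the same $\rho>0$. Fix $\delta$ so small that, for each witness, the matrix

$$\Delta'=\sum_j\frac{\rho_j}{\rho}\,u_j(t_j)\odot f(t_j)-\Theta$$

encodes the same graph as $\Delta(t)$.

Let $C^\theta$ be the positive definite matrix with ones on the diagonal and $\theta$ elsewhere. The functions $A_a$ do not depend on $t$, so we may choose the background covariance to be

$$S=\kappa\,C^\theta-\big[\langle A_a,A_b\rangle\big]_{a,b}-\alpha\rho\,\Theta.$$

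Here $\kappa$ is fixed and large enough that $S\succeq0$ for all $\alpha\in(0,1]$. The recorded covariance is then $\kappa C^\theta+\alpha\rho\Delta'+O(\alpha^2)$. For $a\ne b$, this gives

$$C_{ab}=\theta+\frac{\alpha\rho}{\kappa}\Big[\Delta'_{ab}-\frac\theta2\big(\Delta'_{aa}+\Delta'_{bb}\big)\Big]+O(\alpha^2).$$

The bracket is nonzero and has the sign of $\Delta'_{ab}$. For small $\alpha$, every witness therefore produces its graph with strict inequalities. These persist when we fix a sufficiently small $\tau_0>0$, and then give sufficiently weak independent noise to all the remaining neurons. The resulting circuit is standard. $\blacksquare$

The next lemma lets each pool neuron choose among several polynomial maps.

**Lemma 3.** *Let $u_j$ and $\Theta$ be as in Lemma 2, and let $f_1,\dots,f_\Gamma:\mathbb R\to\mathbb R^n$ be polynomial maps of degree less than $R$. A standard circuit of size (S4), with $K=R\Gamma$, displays every graph encoded by a matrix of the form*

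$$\sum_{j=1}^Mu_j(\gamma_j)\odot f_{\gamma_j}(t_j)-\Theta,\qquad\gamma_j\in\{1,\dots,\Gamma\},\quad t_j\in\mathbb R.\tag{S5}$$

*Proof.* Let $\chi_\gamma$ be the Lagrange basis polynomials for the nodes $1,\dots,\Gamma$. The map

$$f(x)=\sum_\gamma f_\gamma\big((x-\gamma)/\delta\big)\,\chi_\gamma(x)^R$$

has degree less than $R\Gamma$. At $x=\gamma+\delta t$, its $\gamma$th term tends to $f_\gamma(t)$ as $\delta\to0$. Every other term is $O(\delta^{1-R})\,O(\delta^R)=O(\delta)$. Also $u_j(\gamma+\delta t)\to u_j(\gamma)$. Choose one witness for each graph, take $\delta$ small enough for all of them, and apply Lemma 2. $\blacksquare$

## S5 Universal Circuits

We combine tables of all patterns on blocks of logarithmic size, as in Lupanov's circuit synthesis [14], with a random matching argument of the kind used for concentrators [15]. For large $n$, set

$$\ell=\lceil\log n\rceil,\quad\lambda=\Big\lfloor\log\frac n{\ell^5}\Big\rfloor,\quad B=\Big\lceil\frac n{2\lambda}\Big\rceil,\quad L=\Big\lceil\frac B\lambda\Big\rceil,\quad E=\Big\lceil\frac n{\ell^2}\Big\rceil.$$

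It suffices to build a universal circuit on $n_1=2\lambda B\ge n$ recorded neurons. We write $\mathbf e_a$ for the coordinate vectors. A *sign vector on a set* has entries $\pm1$ on that set and zero elsewhere.

### S5.1 Partition of the Recorded Pairs

Divide the recorded neurons into $B$ ordered blocks of size $2\lambda$, each with a first and a second half. Let $[a]$ be the half-block containing $a$, and let $[a]'$ be the other half of its block. Group the blocks into $L$ *classes* of at most $\lambda$ blocks each.

A *slot* is a pair $(a,b)$ of neurons in the same position of two different blocks, with the block of $a$ coming first. It *owns* the $2\lambda$ pairs in

$$[a]\times\{b\}\qquad\text{and}\qquad\{a\}\times[b]'.$$

Every pair of neurons in different blocks has exactly one owner. If both lie in first halves, or both in second halves, the pair belongs to a unique set of the first kind. Otherwise it belongs to a unique set of the second kind.

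Write $+1$ for an edge and $-1$ for a non-edge. A graph then prescribes, for each slot $(a,b)$, a sign vector $s_{ab}$ on $[a]$ and a sign vector $s'_{ab}$ on $[b]'$.

### S5.2 Assignment of Pool Neurons

Let $h_a<B$ be the number of slots with first element $a$. We reserve $h_a+E$ pool neurons for $a$. For each class $\gamma$, each such neuron $j$ carries a fixed *label* $y_{j\gamma}$, which is a sign vector on $[a]$.

We claim that the labels can be chosen with the following property. For every graph, the slots $(a,b)$ can be assigned to distinct pool neurons $j$ reserved for $a$, so that $y_{j\gamma}=s_{ab}$, where $\gamma$ is the class of $b$.

Fix $a$ and choose its labels independently and uniformly. Suppose that the assignment fails for some graph. By Hall's theorem, some set of slots has a strictly smaller set $T$ of compatible pool neurons. Let $k\ge1$ be the number of distinct demands $(\gamma,s_{ab})$ made by those slots. There are at most $\min\{\lambda k,h_a\}$ slots in the set. Thus $|T|\le\lambda k$, and at least $E$ reserved neurons lie outside $T$.

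There are at most $(L2^\lambda)^k\le n^{2k}$ choices for the set of demands, and at most $(h_a+E+1)^{\lambda k}\le n^{\lambda k}$ choices for $T$. If $k_\gamma$ demands concern class $\gamma$, a given neuron meets none of the demands with probability

$$\prod_\gamma\big(1-k_\gamma2^{-\lambda}\big)\le e^{-k2^{-\lambda}}.$$

Since $E2^{-\lambda}\ge\ell^3$, the probability that the assignment fails for some graph is at most

$$\sum_{k\ge1}\big(n^{\lambda+2}e^{-\ell^3}\big)^k<1.$$

Suitable labels therefore exist for each $a$, and we fix them.

### S5.3 Encoding and Size

Let $\eta>0$ be small. We apply Lemma 3 with $\Gamma=L$, $R=2\lambda^22^\lambda+1$, and the following data.

- For a pool neuron $j$ reserved for $a$, interpolate $u_j(\gamma)=\mathbf e_a+\eta\,y_{j\gamma}$ at $\gamma=1,\dots,L$.
- For each pair $a<b$ within one block, add a pool neuron with the constant map $u_j=2\eta\,\mathbf e_a$.
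- Let $f_\gamma$ pass through $0$ and through every vector $\mathbf e_b+\eta s'$, where $b$ is in class $\gamma$ and $s'$ is a sign vector on $[b]'$. There are at most $R$ such values.
- Let $\Theta_{ab}=\Theta_{ba}=1$ for slots, let $\Theta_{ab}=\eta$ for distinct neurons in one block, and let all other entries vanish.

Given a graph, assign its slots as in Sec. S5.2. The neuron assigned to $(a,b)$ selects the class of $b$ and the value $\mathbf e_b+\eta s'_{ab}$. It contributes

$$\mathbf e_a\odot\mathbf e_b+\eta\,\big(s_{ab}\odot\mathbf e_b+\mathbf e_a\odot s'_{ab}\big)+O(\eta^2).$$

The neuron for a pair $a<b$ within a block selects any value $\mathbf e_b+\eta s'$ if that pair is an edge. All remaining pool neurons select $0$.

The matrix (S5) is then $\eta\Delta_0+O(\eta^2)$, where $\Delta_0$ has zero diagonal, $+1$ on the edges and $-1$ on the non-edges. For $\eta$ small enough in terms of $n$, it encodes the graph. The circuit is therefore universal.

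The number of pool neurons is

$$M=2\lambda\binom B2+n_1E+B\binom{2\lambda}2=\frac{n^2}{4\lambda}+O\Big(\frac{n^2}{\ell^2}\Big).$$

The other terms of (S4) are $O(RL+n_1L)=O(n^2/\ell^2)$. Since $\lambda=\log n-O(\log\log n)$, this completes the proof of Theorem 3. $\blacksquare$

## S6 Circuits of Arbitrary Size

It remains to prove the lower bound in Eq. (6). Keep $\ell=\lceil\log n\rceil$, with $n$ large. Adding isolated neurons or recording more neurons cannot decrease the number of graphs. We may therefore use at most $N$ neurons and record at most $n$ of them.

### S6.1 The Case $N>n^2/\ell^5$

Let $n'\le n$ be the largest integer for which there is a standard universal circuit with at most $N$ neurons. Then $\log F(N,n)\ge\binom{n'}2$, which suffices if $n'=n$.

Otherwise $U(n'+1)>N$, with $U$ taken over standard circuits. Theorem 3 first implies $n'\ge n/\ell^3$, so that $\log n'=\log n-O(\log\ell)$. A second application gives

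$$\binom{n'}2\ge\Big(1-O\Big(\frac{\log\ell}\ell\Big)\Big)\,2N\log n,$$

as required.

### S6.2 The Case $n\le N\le n^2/\ell^5$

Set

$$q=\Big\lfloor\frac n{\ell^2}\Big\rfloor,\qquad h=\Big\lfloor\Big(1-\frac{23}\ell\Big)\frac Nq\Big\rfloor,\qquad v=\Big\lfloor\frac h\ell\Big\rfloor,\qquad r=\Big\lfloor\frac n{h\ell}\Big\rfloor.$$

For large $n$ we have $\ell^2/2\le h\le2n/\ell^3$. It follows that $r\ge\ell$ and $qvr\ge n^2/(8\ell^4)$.

Take $q$ *column blocks* of $\ell$ recorded neurons, and $h$ *row blocks* of $\ell+r$ further recorded neurons. Their total number is $n'\le3n/\ell$. We apply Lemma 3 with $M=hq$, $L=1$, $R=2$, $\Gamma=qv$, and the following data.

- Each row block has $q$ pool neurons, with distinct labels in $\{0,1\}^\ell$.
- The constant vector $u_j$ is supported on the row block of $j$. Its first $\ell$ entries are twice the label. Its remaining entries are $1/(k-\frac12)$, for $k=1,\dots,r$.
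- Each column block has $v$ distinct nonzero $0$–$1$ vectors $y$ supported on it. Each supplies one map $t\mapsto ty$.
- $\Theta$ has zero diagonal and ones elsewhere.

For every row block, choose a bijection from its pool neurons to the column blocks. Each pool neuron then selects a vector $y$ of its column block and an integer $t\in\{1,\dots,r\}$.

The matrix (S5) has zero diagonal and no zero off-diagonal entry, so it encodes a graph. Exactly one pool neuron contributes between a given row block and a given column block. The edges there join the support of $y$ to the rows marked by that neuron's label, and to the first $t$ of the remaining $r$ rows. Since $y\ne0$ and $t\ge1$, these edges determine the label, $y$ and $t$.

Different choices therefore give different graphs. Their number is

$$(q!)^h(vr)^{hq}\ge\Big(\frac{qvr}e\Big)^{hq}\ge\Big(\frac{n^2}{8e\,\ell^4}\Big)^{(1-24/\ell)N}.$$

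By (S4), the number of neurons is

$$hq+4qv+6n'+8\le\Big(1-\frac{23}\ell\Big)N+\frac{4N}\ell+\frac{18N}\ell+8\le N.$$

Taking logarithms completes the proof of Theorem 2. $\blacksquare$
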